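\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\NN{\mathbb{N}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\TT{\mathbb{T}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\bv{\mathbf{v}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Smooth multivariate interpolatory subdivision with univariate rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how few points the rules of an interpolatory subdivision scheme can use if its limits are to be $C^r$ on $\RR^d$. Let $M$ be an expanding integer matrix for which $\ZZ^d/M\ZZ^d$ is cyclic, such as the anisotropic dilation $\diag(2,s)$ with $s\ge3$ odd. We prove that there is a periodic sequence of lattice directions, independent of $n$, such that univariate rules with at most $2n$ points, applied along one direction per level, give limits whose smoothness grows linearly in $n$. If $\det M$ is even, the classical $2n$-point Dubuc-Deslauriers rule can be used, and no rule with the same degree of exactness is smaller. Together with a lower bound, this shows that the least rule size of a $C^r$ interpolatory scheme with periodically varying masks is of order $r$, in every dimension. The results extend to all expanding integer matrices if each refinement is split into at most $d$ steps. The directions come from a probabilistic argument, so the period and the constant in the upper bound, which depend on $M$, are not explicit.
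\end{abstract}

\maketitle

\section{Introduction}

In this paper, we determine up to a constant factor the number of points per rule that a multivariate interpolatory subdivision scheme needs in order to reach a given smoothness. We allow the masks to vary periodically with the level, and we assume that consecutive grids have a cyclic quotient. The question comes from multigrid, where a subdivision step is a prolongation and the number of points in a rule is the number of non-zero entries in a row of the prolongation matrix \cite{CDRT1}. To keep this number low, Charina, Donatelli, Romani and Turati \cite{CDRT2} built interpolatory masks of minimal support for the dilations
\begin{equation}\label{eq:dilation}
M=\begin{pmatrix}2&0\\0&s\end{pmatrix},\qquad s\ge3\ \text{odd}.
\end{equation}
Their masks extend those of Han and Jia \cite{HJ} for $M=2I_2$. The rules are exact for polynomials of degree $2n-1$ and use up to $2n(n+1)$ points. Convergence is verified in \cite{CDRT2} for $n\le2$ and $s=3,5$.

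A mask of minimal support need not have the fewest non-zero coefficients. Since the diagonal entries in \eqref{eq:dilation} are coprime, the group $\ZZ^2/M\ZZ^2$ is cyclic, and a single lattice line meets all its cosets. Hence every new point can be computed from $2n$ old points on a line, with the same degree of exactness. The difficulty is smoothness. For the matrices \eqref{eq:dilation}, a stationary interpolatory scheme whose mask lies on a line diverges if $s\ge5$ and is not $C^3$ if $s=3$ (Proposition~\ref{p:negative}).

We show that the obstruction disappears if the line is turned from level to level. Let $M\in\ZZ^{d\times d}$ be any dilation matrix with cyclic $\ZZ^d/M\ZZ^d$. This includes all diagonal matrices with pairwise coprime entries and all matrices with squarefree determinant. Our main result, Theorem~\ref{t:main}, gives a periodic sequence of directions and a constant $c>0$ such that univariate rules with at most $2n$ points along these directions yield $C^r$ limits for all $r<cn-d$. If $\det M$ is even, as in \eqref{eq:dilation}, the Dubuc-Deslauriers rule \cite{DD} can be used. The masks then have $2n(|\det M|-1)+1$ non-zero coefficients, which is the exact minimum for degree $2n-1$. Conversely, every rule of a periodic $C^r$ interpolatory scheme has at least a constant times $r$ points (Theorem~\ref{t:minimal}). If the quotient is not cyclic, the same bounds on the rules hold after each refinement is split into at most $d$ steps with cyclic quotients.

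Univariate masks have been placed on lines before. Cohen and Daubechies \cite{CD} did so for the quincunx lattice, and found that the regularity depends strongly on the dilation matrix and may fail to grow. Belogay and Wang \cite{BW} obtained linearly growing regularity for orthonormal masks on two rows when $M^2=\pm2I_2$. The coset sum of Hur and Zheng \cite{HZ} puts a univariate mask on several lines and preserves interpolation and accuracy. For general dilations, the Smith factorization turns univariate masks into masks with any order of sum rules \cite{Han02,CRSV}, but sum rules alone do not give smoothness. The smooth interpolatory refinable functions in \cite{Der,JRS} come from powers of multivariate symbols, whose coefficients fill $d$-dimensional regions. The closest optimality result is due to Protasov and Zaitseva \cite{PZ}. They show that two-digit tile B-splines have the smallest masks for their approximation order. These schemes require $|\det M|=2$ and are approximating. Periodically varying masks were used by Han \cite{Han23} and by Lu and Han \cite{LH} to obtain $C^2$ interpolatory schemes with small stencils for the dilation $2I_d$. We know of no earlier family of interpolatory schemes with rule size $O(r)$ for general $M$, or for \eqref{eq:dilation} without intermediate grids.

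The proof views a direction as an instruction that selects one preimage of almost every point of the torus under $M^T$. Smoothness follows if some finite sequence of instructions sends the whole torus close to the origin. We call such a sequence synchronizing, a term borrowed from automata theory \cite{Tr}. We construct it by showing that, under a suitable random sequence, every point leaves on average at most $1/2$ selected preimages away from the origin.

Section~\ref{sec:background} fixes the notation. In Section~\ref{sec:lines}, we define the line schemes and treat their reproduction, minimality and convergence properties. Synchronizing directions are constructed in Section~\ref{sec:sync}. Section~\ref{sec:examples} returns to grid transfer operators and to the matrices \eqref{eq:dilation}, and gives a class of dilations for which one direction suffices. Open questions are listed in Section~\ref{sec:conclusion}.

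\section{Background on dilations and subdivision}\label{sec:background}

\subsection{Dilation matrices}

Let $M\in\ZZ^{d\times d}$ be a \emph{dilation matrix}, that is, the smallest and largest moduli $\Lambda_-$, $\Lambda_+$ of its eigenvalues satisfy $1<\Lambda_-\le\Lambda_+$. Put $m=|\det M|$. We fix a factorization
\begin{equation}\label{eq:split}
M=M_q\cdots M_1,\qquad M_i\in\ZZ^{d\times d},\qquad m_i=|\det M_i|\ge2,
\end{equation}
and call it \emph{cyclic} if every group $\ZZ^d/M_i\ZZ^d$ is cyclic. If $\ZZ^d/M\ZZ^d$ is cyclic, we may take $q=1$. In general, a cyclic factorization with $q\le d$ is obtained from the Smith normal form by taking one non-trivial diagonal entry at a time.

We fix $\lambda\in(0,1)$ and a norm $|\cdot|$ on $\RR^d$ with $|M^{-T}z|\le\lambda|z|$. Let $\TT=\RR/\ZZ$. For $\xi\in\TT^d$, let $\|\xi\|$ be the least norm of a representative, and let $B_\rho=\{\xi:\|\xi\|<\rho\}$. The order of $\xi$ in the group $\TT^d$ is $\ord\xi\in\NN\cup\{\infty\}$. The map
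\[
T:\TT^d\to\TT^d,\qquad T\xi=M^T\xi,
\]
is $m$-to-one. A point is \emph{periodic} if $T^k\xi=\xi$ for some $k\ge1$. Applying an integer matrix never increases the order. Hence a periodic point has exactly one periodic preimage, and the two have the same order. This order is finite, because $M^k-I$ is non-singular. All preimages of a non-periodic point are non-periodic.

\begin{lemma}\label{l:order}
If $j\ge1$ and $T^{j-1}\xi$ is not periodic, then $\ord\xi\ge2^{j/d}$.
\end{lemma}

\begin{proof}
Suppose that $Q=\ord\xi$ is finite and let $G=Q^{-1}\ZZ^d/\ZZ^d$. If $T^kG=T^{k+1}G$, then $T$ permutes $T^kG$ and $T^k\xi$ is periodic. Hence the $j$ inclusions $G\supset TG\supset\dots\supset T^jG$ of groups are strict, and $Q^d\ge2^j$.
\end{proof}

\subsection{Subdivision schemes}

We extend the indices in \eqref{eq:split} by $M_{k+q}=M_k$ and put $N_k=M_k\cdots M_1$. The grids $N_k^{-1}\ZZ^d$ are nested, and $N_{qj}=M^j$. Given real, finitely supported \emph{masks} $p_k$ on $\ZZ^d$, a subdivision scheme computes
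\begin{equation}\label{eq:scheme}
c^{(k)}(\alpha)=\sum_{\beta\in\ZZ^d}p_k(\alpha-M_k\beta)\,c^{(k-1)}(\beta),\qquad \alpha\in\ZZ^d,\quad k\ge1.
\end{equation}
It is \emph{periodic} if $p_{k+qJ}=p_k$ for some $J\ge1$ and all $k$, and \emph{stationary} if this holds with $q=J=1$. It is \emph{interpolatory} if $p_k(M_k\beta)=\delta_{\beta,0}$, so that $c^{(k)}(M_k\beta)=c^{(k-1)}(\beta)$. The \emph{symbol} of $p_k$ is
\[
F_k(\xi)=\frac1{m_k}\sum_{\alpha\in\ZZ^d}p_k(\alpha)e^{-2\pi\mathrm i\,\alpha\cdot\xi}.
\]
The mask is interpolatory if and only if the values of $F_k$ on each fibre of $M_k^T:\TT^d\to\TT^d$ add up to $1$.

A \emph{rule} is the restriction of $p_k$ to a coset $\gamma+M_k\ZZ^d$ other than $M_k\ZZ^d$. Its \emph{size} is the number of its non-zero coefficients. It is \emph{exact of degree $\ell$} if the functional
\begin{equation}\label{eq:functional}
\mathcal Lf=f(0)-\sum_{\nu\in\gamma+M_k\ZZ^d}p_k(\nu)f(-\nu)
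\end{equation}
annihilates all polynomials of total degree at most $\ell$.

\begin{definition}\label{d:conv}
A periodic interpolatory scheme is \emph{$C^r$-convergent}, $r\in\NN_0$, if there is $\phi\in C^r(\RR^d)$ such that the data generated from $c^{(0)}=\delta$ satisfy $c^{(k)}(\alpha)=\phi(N_k^{-1}\alpha)$ for all $k$ and $\alpha$.
\end{definition}

The basic limit function $\phi$ has compact support, because $\sum_k\|N_k^{-1}\|<\infty$. For arbitrary starting data, the limit is $\sum_\alpha c^{(0)}(\alpha)\phi(\cdot-\alpha)$. We refer to \cite{CDM} for the general theory.

\section{Interpolatory subdivision along lines}\label{sec:lines}

\subsection{Univariate case}

For an arity $s\ge2$, we define the subsets
\[
I_s=\Bigl[-\frac1{2s},\frac1{2s}\Bigr],\qquad W_s=\Bigl\{t:\ st=\frac12\Bigr\}
\]
of $\TT$. The symbol of piecewise linear interpolation is
\[
b(t)=\Bigl(\frac{\sin\pi st}{s\sin\pi t}\Bigr)^2,\qquad \sum_{j=0}^{s-1}b(t+j/s)=1 .
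\]

\begin{definition}\label{d:families}
Let $n\in\NN$. The \emph{Dubuc-Deslauriers symbol} $D_{s,n}$ belongs to the $s$-ary scheme that evaluates the Lagrange interpolant at the $2n$ nearest old points. Its \emph{pass set} is $E=I_s\cup W_s$. The \emph{plurality symbol} is
\[
P_{s,n}(t)=\sum_{\mu_0+\dots+\mu_{s-1}=n}\tau(\mu)\,\frac{n!}{\mu_0!\cdots\mu_{s-1}!}\prod_{j=0}^{s-1}b(t+j/s)^{\mu_j},
\]
where $\tau(\mu)=1/h$ if $\mu_0$ is one of exactly $h$ maximal entries of $\mu\in\NN_0^s$, and $\tau(\mu)=0$ if $\mu_0$ is not maximal. Its pass set is $E=I_s$.
\end{definition}

The second family is an instance of the multinomial splitting used in \cite{JRS}. The closed form of $D_{s,n}$ in the next proof is known, see \cite{Hel}.

\begin{lemma}\label{l:univariate}
Let $A_n=D_{s,n}$ for all $n$, or $A_n=P_{s,n}$ for all $n$, and let $E$ be the pass set. Then $A_n$ is the symbol of a real, symmetric, interpolatory mask whose rules have size at most $2n$. Moreover, there is a continuous function $\sigma:\TT\to[0,1]$, independent of $n$, such that
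\begin{equation}\label{eq:sigma}
0\le A_n\le\sigma^n,\qquad \sigma^{-1}(1)=E,\qquad \sigma(j/s+t)=O(|t|)\quad\text{for } j=1,\dots,s-1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (Dubuc-Deslauriers).} With $y=\sin^2\pi t$ we have
\[
b(t)=H(y),\qquad H(y)=\prod_{j=1}^{s-1}\Bigl(1-\frac y{\sin^2(\pi j/s)}\Bigr).
\]
The Taylor coefficients of $H^{-n}$ at $0$ are non-negative. Let $G_n$ be its Taylor polynomial of degree $n-1$ and put $A(t)=H(y)^nG_n(y)\ge0$. This trigonometric polynomial has degree at most $sn-1$, equals $1+O(t^{2n})$, and vanishes to order $2n$ at $j/s$, $j=1,\dots,s-1$. The sum $\sum_jA(t+j/s)$ has degree at most $n-1$ in $st$ and equals $1+O(t^{2n})$, so it is identically $1$. Thus $A$ is interpolatory, and its rules use the $2n$ nearest old points and are exact of degree $2n-1$. Hence $A=D_{s,n}$, and $0\le A\le1$.

Let $y_*=\sin^2(\pi/2s)$. For $t\notin I_s$ we have $y\ge y_*$, and therefore
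\[
G_n(y)\le(y/y_*)^nG_n(y_*)\le(y/y_*)^nH(y_*)^{-n}.
\]
Since $yH(y)=s^{-2}\sin^2\pi st$, it follows that $A(t)\le\sin^{2n}\pi st$. We take $\sigma=1$ on $I_s$ and $\sigma(t)=\sin^2\pi st$ elsewhere.

\emph{Step 2 (plurality).} Draw $n$ independent samples from $\{0,\dots,s-1\}$ with the probabilities $b(t+j/s)$. Then $P_{s,n}(t)$ is the probability that $0$ is the most frequent outcome, ties being broken uniformly. Hence $P_{s,n}$ is even, non-negative and interpolatory. Its degree is at most $n(s-1)$, so each rule has size at most $\lceil(2n(s-1)+1)/s\rceil\le2n$.

Let $b_*(t)=\max_jb(t+j/s)$ and $\sigma=1-(\sqrt{b_*}-\sqrt b)^2$. We have $b(t)=b_*(t)$ exactly for $t\in I_s$. At $j/s+t$, $j\ne0$, we have $\sqrt{b}=O(|t|)$ and $b_*=1-O(t^2)$. This gives the last two claims in \eqref{eq:sigma}. Finally, let $t\notin I_s$ and let $j$ attain the maximum. For $z\ge1$, the counts $\mu_0,\mu_j$ satisfy
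\[
P_{s,n}(t)\le\PP(\mu_0\ge\mu_j)\le\EE z^{\mu_0-\mu_j}=(1-b-b_*+bz+b_*/z)^n .
\]
The infimum over $z$ is $\sigma(t)^n$.
\end{proof}

\subsection{Multivariate case}

From now on, except in subsection~\ref{ssec:minimality}, the factorization \eqref{eq:split} is cyclic. We choose one of the two families in Definition~\ref{d:families}, and we write $a_{i,n}$, $A_{i,n}$, $E_i$, $\sigma_i$ for its mask, symbol, pass set and majorant with arity $m_i$.

\begin{definition}[Line schemes]\label{d:line}
A \emph{letter} is a tuple $\bv=(v_1,\dots,v_q)$ of vectors in $\ZZ^d$ such that $v_i$ generates $\ZZ^d/M_i\ZZ^d$. It defines $q$ masks by
\[
p_i(\ell v_i)=a_{i,n}(\ell),\quad \ell\in\ZZ,\qquad p_i(\alpha)=0,\quad\alpha\notin\ZZ v_i .
\]
A \emph{word} $w=\bv_1\cdots\bv_J$ is a finite sequence of letters. For $J\ge1$, the \emph{line scheme} $\mathcal S_{w,n}$ is the periodic scheme \eqref{eq:scheme} that uses the masks of $\bv_1,\dots,\bv_J$ in this order and then repeats them.
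\end{definition}

For $q=1$, a letter is a single direction.

\begin{proposition}\label{p:reproduction}
The scheme $\mathcal S_{w,n}$ is interpolatory and its rules have size at most $2n$. For the Dubuc-Deslauriers family, the rules are exact of degree $2n-1$.
\end{proposition}

\begin{proof}
We have $\ell v_i\in M_i\ZZ^d$ if and only if $m_i$ divides $\ell$. Thus the cosets of $M_i\ZZ^d$ correspond to the residues of $\ell$ modulo $m_i$, and each rule of $p_i$ is a rule of $a_{i,n}$ applied on the line $\RR v_i$. Restricting a polynomial to a line does not increase its degree.
\end{proof}

\subsection{Minimality property}\label{ssec:minimality}

The following bounds hold for every factorization \eqref{eq:split} and for masks of any shape.

\begin{theorem}\label{t:minimal}
Let $K$ be the size of a rule of a periodic interpolatory scheme.
\begin{enumerate}
\item[(i)] If the rule is exact of degree $2n-1$, then $K\ge2n$.
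\item[(ii)] If the scheme is $C^r$-convergent, then $K\ge r\log\Lambda_-/\log\Lambda_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
The $K$ nodes $-\nu$ in \eqref{eq:functional} differ from $0$. For each of them, choose an affine function that vanishes there and equals $1$ at $0$. Their product $f$ has degree $K$ and $\mathcal Lf=1$. This proves (i).

Suppose that (ii) fails. Then $K<r$ and $\|N_k\|^K\|N_k^{-1}\|^r\to0$. Let $k$ run through an arithmetic progression of steps in which the rule is used. By \eqref{eq:scheme} and Definition~\ref{d:conv},
\[
\mathcal L\bigl(\phi(x+N_k^{-1}\,\cdot)\bigr)=0,\qquad x\in X_k=N_k^{-1}(\gamma+M_k\ZZ^d).
\]
Put $e_{k,\mu}=\mathcal L\bigl((N_k^{-1}\,\cdot)^\mu\bigr)$ and $\varepsilon_k=\max_{|\mu|<r}|e_{k,\mu}|$. Taylor's formula gives
\[
\sum_{|\mu|<r}\frac{e_{k,\mu}}{\mu!}D^\mu\phi(x)=O(\|N_k^{-1}\|^r)\qquad\text{uniformly for }x\in X_k .
\]
The polynomial $f(N_k\,\cdot)$ has coefficients of size $O(\|N_k\|^K)$. Hence $1=\mathcal Lf\le C\|N_k\|^K\varepsilon_k$. We divide the last display by $\varepsilon_k$ and pass to a subsequence. Since the sets $X_k$ become dense, we obtain $\sum_\mu e_\mu D^\mu\phi=0$ on $\RR^d$, with constants $e_\mu$ that are not all zero. As $\phi$ has compact support, the Fourier transform gives $\phi=0$. This contradicts $\phi(0)=1$.
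\end{proof}

\subsection{Convergence and regularity}

For $\xi\in\TT^d$, put $\xi^{(q)}=\xi$ and $\xi^{(i-1)}=M_i^T\xi^{(i)}$, so that $\xi^{(0)}=T\xi$. For a letter $\bv$ and a word $w=\bv_1\cdots\bv_J$, we define the closed sets
\[
S_\bv=\{\xi:\ v_i\cdot\xi^{(i)}\in E_i,\ i=1,\dots,q\},\qquad
S_w=\{\xi:\ T^{J-j}\xi\in S_{\bv_j},\ j=1,\dots,J\}.
\]
The elements of
\[
R_w(\eta)=S_w\cap T^{-J}\{\eta\}
\]
are the \emph{branches} of $\eta$ under $w$. For concatenated words, $R_{ww'}(\eta)=R_{w'}(R_w(\eta))$.

Since $v_i$ is a generator, $\kappa\mapsto v_i\cdot\kappa$ is an isomorphism from the kernel of $M_i^T$ in $\TT^d$ onto $m_i^{-1}\ZZ/\ZZ$. Thus, if $\xi^{(i-1)}$ is given, the values $v_i\cdot\xi^{(i)}$ at its $m_i$ preimages form a coset of $m_i^{-1}\ZZ/\ZZ$. At least one of them lies in $E_i$. Exactly one does, unless
\begin{equation}\label{eq:wall}
v_i\cdot\xi^{(i)}\in W_{m_i},
\end{equation}
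and this condition does not depend on the choice of the preimage. In particular, $R_w(\eta)$ is never empty and $R_w(0)=\{0\}$.

We call $\rho>0$ \emph{safe} for $\bv$ if
\[
R_\bv(z)=\{M^{-T}z\}\qquad\text{for all }z\in\RR^d,\ |z|\le\rho .
\]
In that case $R_\bv(B_{\rho'})\subset B_{\lambda\rho'}$ for $\rho'\le\rho$. The radius $\rho$ is safe as soon as $|v_i\cdot N_i^{-T}z|<1/(2m_i)$ for all $i$ and $|z|\le\rho$. Hence there is a constant $\beta_0>0$ such that
\begin{equation}\label{eq:safe}
\text{every }\ \rho\le\beta_0/\max_i|v_i|\ \text{ is safe for }\bv .
\end{equation}

\begin{definition}
A word $w$ is \emph{synchronizing} if $S_{w^k}\subset B_\rho$ for some $k\ge1$ and some $\rho$ that is safe for all letters of $w$.
\end{definition}

This property depends on the pass sets, but not on $n$. It implies that the sets $S_{w^k}$ shrink to $\{0\}$.

\begin{theorem}\label{t:regularity}
If $w$ is synchronizing, there is $c>0$ such that $\mathcal S_{w,n}$ is $C^r$-convergent whenever $0\le r<cn-d$.
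\end{theorem}

\begin{proof}
Replacing $w$ by a power does not change the scheme, so we may assume that $S_w\subset B_{\rho/2}$ with $\rho$ safe. Let $J$ be the length of $w$, $N=M^J$ and $\Theta=N^T$. One period of the scheme is an interpolatory step $\mathcal S$ with dilation $N$ and symbol
\[
F(\xi)=\prod_{j=1}^J\prod_{i=1}^qA_{i,n}\bigl(v_{j,i}\cdot(T^{J-j}\xi)^{(i)}\bigr),
\]
where $\bv_j=(v_{j,1},\dots,v_{j,q})$. Let $\Psi$ be the same product with $\sigma_i$ in place of $A_{i,n}$. Then $0\le F\le\Psi^n$, and the continuous function $\Psi\le1$ equals $1$ only on $S_w$.

\emph{Step 1.} We claim that there are $a>0$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:lyapunov}
\Psi(\xi)\,\|\xi\|^a\le\vartheta\,\|T^J\xi\|^a,\qquad\xi\in\TT^d .
\end{equation}
Put $\eta=T^J\xi$. If $\|\eta\|\le\rho$, write $\xi=\kappa+\Theta^{-1}z$ with $T^J\kappa=0$ and $|z|=\|\eta\|$. If $\kappa=0$, then $\|\xi\|\le\lambda\|\eta\|$. If $\|\eta\|>\rho$ and $\xi\in B_{\rho/2}$, then $\|\xi\|\le\|\eta\|/2$. In these two cases, \eqref{eq:lyapunov} holds for any $a>0$ and $\vartheta\ge\max\{\lambda^a,2^{-a}\}$.

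In the remaining cases, $\xi$ lies in the compact set
\[
(\TT^d\setminus B_{\rho/2})\cup\{\kappa+\Theta^{-1}z:\ T^J\kappa=0,\ \kappa\ne0,\ |z|\le\rho\}.
\]
This set is disjoint from $S_w$, so $\Psi\le\theta<1$ on it. We also have $\Psi(\xi)\le C\|\eta\|$. This is trivial for $\|\eta\|>\rho$. If $\|\eta\|\le\rho$ and $\kappa\ne0$, then one of the successive images of $\kappa$ is a non-zero element of the kernel of the next matrix $M_i^T$, and by \eqref{eq:sigma} the corresponding factor of $\Psi$ is $O(|z|)$. With $\Delta=\max\|\cdot\|$, we get
\[
\Psi(\xi)\|\xi\|^a\le\theta^{1-a}(C\Delta)^a\|\eta\|^a ,
\]
and the constant is less than $1$ for small $a$.

\emph{Step 2.} Let $\Omega=[-\frac12,\frac12)^d$ and
\[
g_h(\omega)=\mathbf 1_{\Theta^h\Omega}(\omega)\prod_{j=1}^hF(\Theta^{-j}\omega),\qquad\omega\in\RR^d .
\]
Suppose that $\omega\in\Theta^h\Omega\setminus\Omega$, and let $k\le h$ be the least index with $\Theta^{-k}\omega\in\Omega$. Then $\Theta^{-k}\omega\in\Omega\setminus\Theta^{-1}\Omega$, and this set has a positive distance $\rho'$ from $\ZZ^d$. Iterating \eqref{eq:lyapunov}, we obtain
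\[
\prod_{j=1}^k\Psi(\Theta^{-j}\omega)\le\vartheta^k(\Delta/\rho')^a .
\]
Since $|\omega|\le C\|\Theta\|^k$ and $F\le1$, it follows that
\begin{equation}\label{eq:decay}
0\le g_h(\omega)\le C_n(1+|\omega|)^{-cn}\quad\text{for all }h,\ \omega,\qquad c=\frac{\log(1/\vartheta)}{\log\|\Theta\|}.
\end{equation}

\emph{Step 3.} The functions $g_h$ converge pointwise to a function $g$. If $r<cn-d$, then $\phi(x)=\int g(\omega)e^{2\pi\mathrm i\,\omega\cdot x}d\omega$ belongs to $C^r(\RR^d)$ by \eqref{eq:decay}. For $h\ge k$, the substitution $\omega=\Theta^h\xi$ and the interpolation property give
\[
\int g_h(\omega)e^{2\pi\mathrm i\,\omega\cdot N^{-k}\alpha}d\omega=(\mathcal S^h\delta)(N^{h-k}\alpha)=(\mathcal S^k\delta)(\alpha).
\]
By dominated convergence, $\phi(N^{-k}\alpha)=(\mathcal S^k\delta)(\alpha)$. The data computed inside a period are kept until its end, so they are values of $\phi$ as well.
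\end{proof}

\section{Synchronizing directions}\label{sec:sync}

Throughout this section we assume that
\begin{equation}\label{eq:H}
\tfrac12\notin E_i\quad\text{for at least one } i .
\end{equation}
This always holds for the plurality family. For the Dubuc-Deslauriers family it holds if and only if $\det M$ is even.

\begin{theorem}\label{t:sync}
Under assumption \eqref{eq:H}, every cyclic factorization of a dilation matrix has a synchronizing word.
\end{theorem}

We count the branches that end away from the origin by
\[
n_{w,\rho}(\eta)=\#\bigl(R_w(\eta)\setminus B_\rho\bigr).
\]
The set $S_w\setminus B_\rho$ is closed. Hence, for a word $w$ of length $J$, for $\rho\ge0$ and $\eta\in\TT^d$, all sufficiently small $z\in\RR^d$ satisfy
\begin{equation}\label{eq:local}
R_w(\eta+z)\setminus B_\rho\ \subset\ \bigl(R_w(\eta)\setminus B_\rho\bigr)+(M^T)^{-J}z .
\end{equation}
In particular, $n_{w,\rho}$ is upper semicontinuous.

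There are two competing effects. Short directions keep small neighborhoods of the origin in place, but they may satisfy \eqref{eq:wall} often and so multiply the branches. Long random directions rarely satisfy \eqref{eq:wall}, but their safe radius is small.

\subsection{Random letters}

Fix a letter $\bv^0=(v_1^0,\dots,v_q^0)$. A \emph{random letter of size $V\in\NN$} has the entries $v_i=v_i^0+M_ik_i$, where $k_1,\dots,k_q$ are independent and uniform on $\{0,\dots,V-1\}^d$.

\begin{lemma}\label{l:letter}
There are constants $C>0$ and $c_0\in(0,1)$ such that a random letter $\bv$ of size $V$ has the following properties for all $\xi,\eta\in\TT^d$.
\begin{enumerate}
\item[(i)] $\EE\,\#R_\bv(\eta)\le1+C\bigl((\ord\eta)^{-1/d}+V^{-1}\bigr)$.
\item[(ii)] $\limsup_{V\to\infty}\PP(\xi\in S_\bv)\le m^{-1}\bigl(1+C/\ord T\xi\bigr)$.
\item[(iii)] If $\xi\ne0$ is periodic and $V\ge\ord\xi$, then $\PP(\xi\in S_\bv)\le1-c_0$.
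\end{enumerate}
Moreover,
\begin{enumerate}
\item[(iv)] if $\ord T\xi>m$, then some letter $\bv$ satisfies $R_\bv(T\xi)=\{\xi\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\zeta=\xi^{(i-1)}$ we have
\begin{equation}\label{eq:affine}
v_i\cdot\xi^{(i)}=v_i^0\cdot\xi^{(i)}+k_i\cdot\zeta .
\end{equation}
Let $Q=\ord\zeta$, so that $\ord T\xi\le Q\le\ord\xi$. The homomorphism $k\mapsto k\cdot\zeta$ maps $\ZZ^d$ onto $Q^{-1}\ZZ/\ZZ$ if $Q<\infty$, and onto a dense subgroup of $\TT$ otherwise.

(i) Some coordinate of $\zeta$ has order at least $Q^{1/d}$. Conditioning on the other coordinates of $k_i$, we see that \eqref{eq:affine} takes any given value with probability at most $Q^{-1/d}+V^{-1}$. So \eqref{eq:wall} has probability at most $m_i(Q^{-1/d}+V^{-1})$. We apply this to $i=1,\dots,q$ in turn and use independence.

(ii) As $V\to\infty$, the distribution of \eqref{eq:affine} converges weakly to the uniform distribution on a coset of $Q^{-1}\ZZ/\ZZ$, or on $\TT$ if $Q=\infty$. The limit gives the closed set $E_i$ mass at most $1/m_i+(m_i+1)/Q$. For fixed $\xi$, the $q$ events that define $S_\bv$ are independent.

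(iii) Take $i$ as in \eqref{eq:H}. Here $\xi^{(i)}$ and $\zeta$ both have order $Q=\ord\xi\ge2$. Since $V\ge Q$, each residue class of $k_i$ modulo $Q$ has probability at least $(2Q)^{-d}$. Hence the distribution of \eqref{eq:affine} is at least $2^{-d}$ times the uniform distribution on $Q^{-1}\ZZ/\ZZ$.

This group is not contained in $E_i$. If $Q$ is even, it contains $1/2$. If $Q$ is odd, it misses $W_{m_i}$ and contains $(Q-1)/(2Q)\notin I_{m_i}$. The proportion of its elements outside $E_i$ tends to $1-1/m_i$ as $Q\to\infty$, so it has a positive lower bound independent of $Q$.

(iv) Since $Q>m_i$, some $k_i\in\ZZ^d$ puts \eqref{eq:affine} in the interior of $I_{m_i}$. Then \eqref{eq:wall} fails. We make this choice for each $i$.
\end{proof}

\subsection{Letters of growing size}

Let $V_j=\lceil\lambda^{-j/2}\rceil$ and let $U_L=\bv_1\cdots\bv_L$, where the $\bv_j$ are independent random letters of sizes $V_j$. By \eqref{eq:safe}, there is $\rho_0>0$ such that $\rho_0\lambda^{j-1}$ is safe for every possible value of $\bv_j$, for all $j\ge1$. Therefore
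\begin{equation}\label{eq:contract}
R_{U_L}(B_{\rho_0})\subset B_{\rho_0\lambda^L}.
\end{equation}

\begin{lemma}\label{l:bounded}
There is a constant $C_1$ such that $\EE\,\#R_{U_L}(\eta)\le C_1$ for all $L$ and $\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\eta$ be non-periodic. By Lemma~\ref{l:order}, the points of $T^{-h}\{\eta\}$ have order at least $2^{h/d}$. Lemma~\ref{l:letter}(i) and independence give, for $0\le j\le L$,
\[
\EE\,\#R_{\bv_{j+1}\cdots\bv_L}(\eta)\le\prod_{h\ge0}\bigl(1+C2^{-h/d^2}+C\lambda^{h/2}\bigr)=:C_2<\infty .
\]

\emph{Step 2.} The point $0$ has one branch. Let $\eta\ne0$ be periodic with $Q=\ord\eta$, and let $\eta=\eta_0,\eta_1,\dots$ be its successive periodic preimages. Let $\pi_j$ be the probability that $\eta_j\in R_{\bv_1\cdots\bv_j}(\eta)$, with $\pi_0=1$. If $\eta_{j-1}$ is reached, call each non-periodic element of $R_{\bv_j}(\eta_{j-1})$ an exit. The expected number of exits is
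\[
\sum_{j=1}^L\bigl(\pi_{j-1}\,\EE\,\#R_{\bv_j}(\eta_{j-1})-\pi_j\bigr)\le1+C\sum_{j\ge1}V_j^{-1}+CQ^{-1/d}\sum_{j\ge0}\pi_j .
\]
By Lemma~\ref{l:letter}(iii), $\pi_j\le(1-c_0)\pi_{j-1}$ once $V_j\ge Q$. Thus $\sum_j\pi_j=O(\log Q)$, and the expected number of exits is bounded independently of $Q$ and $L$. Every branch other than $\eta_L$ descends from an exit. By Step~1, each exit has on average at most $C_2$ descendants.
\end{proof}

\subsection{Steering a measure to the origin}

We treat the Lebesgue measure first.

\begin{lemma}\label{l:lebesgue}
For all $\rho,\varepsilon>0$ there is a word $w$ with $\int_{\TT^d}n_{w,\rho}(\eta)\,d\eta<\varepsilon$.
\end{lemma}

\begin{proof}
We may decrease $\rho$ and assume that it is safe for $\bv^0$.

\emph{Step 1.} Call $\eta$ good if it has a neighborhood $O$ and there is a finite set of words such that each point of $O$ has a branch in $B_\rho$ under one of these words. The points of $B_\rho$ are good. By \eqref{eq:local} with radius $0$, the point $\eta$ is good if all its branches under some word are good. We show that every point is good.

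Let $\ord\eta>m$. The point $\eta$ has a preimage $\xi$ with $\|\xi\|\le\lambda\|\eta\|$. By Lemma~\ref{l:letter}(iv), $\xi$ is the only branch of $\eta$ under some letter. Since $\ord\xi>m$, we can repeat this until we reach $B_\rho$. So $\eta$ is good.

If $\eta$ is non-periodic, then all its branches under a long word have order greater than $m$, by Lemma~\ref{l:order}. So $\eta$ is good. Finally, if $\eta\ne0$ is periodic, then Lemma~\ref{l:letter}(iii) gives a letter under which all branches of $\eta$ are non-periodic.

\emph{Step 2.} By compactness, there is a finite set $\mathcal W$ of words such that every point has a branch in $B_\rho$ under one of them. Choose $L$ so that $\rho'=\lambda^L\rho$ is safe for all letters occurring in $\mathcal W$, and append $L$ copies of $\bv^0$ to each word. Now every word in $\mathcal W$ maps $B_{\rho'}$ into itself, and every point has a branch in $B_{\rho'}$ under some word in $\mathcal W$.

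For almost every $\eta$, the number $u\cdot\eta$ is irrational for all $u\in\ZZ^d\setminus\{0\}$. This property passes to preimages and excludes \eqref{eq:wall}, so such a point has exactly one branch under every word. Concatenate $h$ independent, uniformly chosen words from $\mathcal W$. The branch then ends outside $B_{\rho'}$ with probability at most $(1-1/\#\mathcal W)^h$. We integrate over $\eta$ and take $h$ large.
\end{proof}

An arbitrary measure may be concentrated where \eqref{eq:wall} holds. We spread it out by long random directions.

\begin{lemma}\label{l:measure}
For all $\rho,\varepsilon>0$ and every Borel probability measure $\mu$ on $\TT^d$, there is a word $w$ with $\int n_{w,\rho}\,d\mu<\varepsilon$.
\end{lemma}

\begin{proof}
Put $C_3=\prod_{j\ge0}(1+C2^{-j/d})$. By Lemma~\ref{l:lebesgue} and upper semicontinuity, there are a word $w_*$ and a continuous function $g\ge n_{w_*,\rho}$ with $\int g\,d\eta<c_0\varepsilon/C_3$. Define
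\[
\mathcal Pg(\eta)=\frac1m\sum_{T\xi=\eta}g(\xi).
\]
This operator has norm $1$ on $C(\TT^d)$. Each non-constant character is annihilated by some power of it, because $\bigcap_kM^k\ZZ^d=\{0\}$. Hence $\mathcal P^kg\to\int g\,d\eta$ uniformly.

Let $Z$ consist of $J$ independent random letters of size $V$. Let $\eta\ne0$, $T^J\xi=\eta$ and $\xi_j=T^{J-j}\xi$. The periodic points among $\xi_1,\dots,\xi_J$ form an initial segment $\xi_1,\dots,\xi_h$, with $0\le h\le J$, and $\xi_h$ is determined by $\eta$ and $h$. For $j>h$, Lemma~\ref{l:order} gives $\ord\xi_{j-1}\ge2^{(j-h-1)/d}$. By Lemma~\ref{l:letter}(ii) and (iii),
\[
\limsup_{V\to\infty}\PP(\xi\in S_Z)\le C_3(1-c_0)^hm^{-(J-h)} .
\]
Since $n_{Zw_*,\rho}(\eta)=\sum_{\xi\in R_Z(\eta)}n_{w_*,\rho}(\xi)$, we conclude that
\[
\limsup_{V\to\infty}\EE\,n_{Zw_*,\rho}(\eta)\le C_3\sum_{h=0}^J(1-c_0)^h\max_{\TT^d}\mathcal P^{J-h}g .
\]
This also holds for $\eta=0$, where the left-hand side vanishes. As $J\to\infty$, the right-hand side tends to $C_3c_0^{-1}\int g\,d\eta<\varepsilon$. Fix $J$ for which it is less than $\varepsilon$. The functions $n_{Zw_*,\rho}$ are bounded independently of $V$, so Fatou's lemma gives $\EE\int n_{Zw_*,\rho}\,d\mu<\varepsilon$ for large $V$. Some value of $Zw_*$ is the required word.
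\end{proof}

\subsection{The main result}

\begin{proof}[Proof of Theorem~\ref{t:sync}]
All random words in this proof take finitely many values. Let $\rho_0$ be as in \eqref{eq:contract} and put $\varepsilon=1/(2C_1)$.

\emph{Step 1 (duality).} We claim that some random word $Y$ satisfies
\begin{equation}\label{eq:uniform}
\EE\,n_{Y,\rho_0}(\eta)<\varepsilon\qquad\text{for all }\eta\in\TT^d .
\end{equation}
Let $\mathcal C$ be the set of real continuous functions that dominate $\EE\,n_{Y,\rho_0}$ for some $Y$. It is convex. If the claim is false, $\mathcal C$ is disjoint from the open convex set $\{g:\max g<\varepsilon\}$. A separating functional is bounded above on the latter set, so it is positive. Thus there is a probability measure $\mu$ with $\int g\,d\mu\ge\varepsilon$ for all $g\in\mathcal C$. By upper semicontinuity, $\int n_{w,\rho_0}\,d\mu\ge\varepsilon$ for every word $w$. This contradicts Lemma~\ref{l:measure}.

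\emph{Step 2 (a safe ball).} Choose $L\ge1$ so that $\rho=\rho_0\lambda^L$ is safe for all letters that can occur in $Y$. Let $Y'=YU_L$, with $U_L$ independent of $Y$. Then $\rho$ is safe for all letters that can occur in $Y'$. By \eqref{eq:contract}, a branch under $Y'$ that ends outside $B_\rho$ descends from a branch under $Y$ that ends outside $B_{\rho_0}$. Hence \eqref{eq:uniform} and Lemma~\ref{l:bounded} give
\begin{equation}\label{eq:half}
\EE\,n_{Y',\rho}(\eta)\le\tfrac12\qquad\text{for all }\eta\in\TT^d .
\end{equation}

\emph{Step 3 (halving).} Every $\eta$ has a neighborhood on which \eqref{eq:local} holds for all values $w$ of $Y'$. By compactness, there is $\delta_0>0$ such that each ball $O$ of radius $\delta_0$ lies in such a neighborhood of some point $\eta_O$. Since $M^{-T}$ is a contraction, $R_w(O)\setminus B_\rho$ is covered by $n_{w,\rho}(\eta_O)$ balls of radius $\delta_0$.

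Suppose that $X\subset\TT^d$ and that $X\setminus B_\rho$ is covered by $\ell$ balls of radius $\delta_0$. We sum \eqref{eq:half} over the corresponding points $\eta_O$ and recall that $R_w(B_\rho)\subset B_\rho$. It follows that, for some value $w$ of $Y'$, the set $R_w(X)\setminus B_\rho$ is covered by at most $\ell/2$ such balls. We start with $X=\TT^d$ and repeat until no ball is left. The concatenation $w$ of the chosen words satisfies $S_w=R_w(\TT^d)\subset B_\rho$.
\end{proof}

Theorems~\ref{t:minimal}, \ref{t:regularity} and \ref{t:sync}, together with Proposition~\ref{p:reproduction}, give the following.

\begin{theorem}\label{t:main}
Let $M\in\ZZ^{d\times d}$ be a dilation matrix with a cyclic factorization \eqref{eq:split}, where $q=1$ is allowed if $\ZZ^d/M\ZZ^d$ is cyclic.
\begin{enumerate}
\item[(i)] There are a word $w$ and a constant $c>0$ such that, for every $n$, the plurality line scheme $\mathcal S_{w,n}$ has rules of size at most $2n$ and is $C^r$-convergent for $0\le r<cn-d$.
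\item[(ii)] If $\det M$ is even, the same holds for the Dubuc-Deslauriers family. Its rules are exact of degree $2n-1$ and have the least size that allows this.
\item[(iii)] Let $K(r)$ be the least $K$ such that some periodic interpolatory $C^r$-convergent scheme for this factorization has all its rules of size at most $K$. Then, with $C$ independent of $r$,
\[
\frac{\log\Lambda_-}{\log\Lambda_+}\,r\le K(r)\le Cr,\qquad r\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{t:sync} fails without \eqref{eq:H}. If $1/2\in E_i$ for all $i$, then every $S_w$ contains all points of order $2$. This agrees with the univariate case, where the regularity of Daubechies-type refinable functions grows only logarithmically for odd arity \cite{BDS}, and other masks restore linear growth \cite{SS}.
\end{remark}

\section{Grid transfer operators and examples}\label{sec:examples}

In this section, $q=1$.

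\subsection{Grid transfer operators}

For an elliptic problem of order $2n$, the criterion in \cite[Section~5]{CDRT2} asks for a prolongation whose mask satisfies the sum rules of order $2n$. For an interpolatory mask, this means that all rules are exact of degree $2n-1$. By Proposition~\ref{p:reproduction} and Theorem~\ref{t:minimal}(i), the Dubuc-Deslauriers line masks are the sparsest interpolatory masks that meet the criterion. Table~\ref{tab:count} compares them with the masks displayed in \cite{CDRT2}.

Theorem~\ref{t:main} shows that, for large $n$, this sparsity is compatible with smooth limits. In exchange, the masks are only centrally symmetric, and their supports can be long. We make no claim about the convergence rate of a multigrid cycle.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
&\multicolumn{3}{c}{$M=\diag(2,3)$}&\multicolumn{2}{c}{$M=\diag(2,5)$}\\
Degree of exactness&1&3&5&1&3\\
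\midrule
Masks of \cite{CDRT2}&15&37&67&27&69\\
Line masks&11&21&31&19&37\\
\bottomrule
\end{tabular}
\caption{Numbers of non-zero mask coefficients.}\label{tab:count}
\end{table}

\subsection{The dilations $\diag(2,s)$}

For these matrices, a single mask on a line cannot give high smoothness, whatever its coefficients are.

\begin{proposition}\label{p:negative}
Let $M$ be as in \eqref{eq:dilation}. A stationary interpolatory scheme whose real mask is supported on a line is not $C^3$-convergent. If $s\ge5$, it is not $C^0$-convergent.
\end{proposition}

\begin{proof}
Suppose that the scheme is $C^0$-convergent. Then the coefficients of each rule add up to $1$. Hence the support lies in $\ZZ v$ for a generator $v=(v',v'')$, and the symbol is $F(\xi)=A(v\cdot\xi)$ with $A(0)=1$ and $\sum_{j=0}^{m-1}A(t+j/m)=1$.

Assume that $|F|\ge\theta$ on the forward orbit of some $\xi\ne0$. The continuous periodic function $\sum_\alpha\phi(x+\alpha)e^{-2\pi\mathrm i\,\xi\cdot(x+\alpha)}$ equals $1$ at $x=0$. So one of its Fourier coefficients $\widehat\phi(\omega)$, $\omega\in\xi+\ZZ^2$, is non-zero. The refinement equation gives
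\begin{equation}\label{eq:cycle}
|\widehat\phi(M^k\omega)|\ge\theta^k|\widehat\phi(\omega)|,\qquad\text{while}\qquad|M^k\omega|\ge c\,2^k .
\end{equation}

The group $G=\{\xi:\ v\cdot\xi=v\cdot T\xi=0\}$ has $|v'v''|(s-2)$ elements, where $v'v''\ne0$. It is $T$-invariant by the Cayley-Hamilton theorem, and $F=1$ on $G$. By \eqref{eq:cycle} and the Riemann-Lebesgue lemma, $G=\{0\}$. Thus $s=3$ and $v=(\pm1,\pm1)$.

There is $t\in\frac1{12}+\frac16\ZZ$ with $|A(t)|\ge1/6$. Write $t=v\cdot\xi$ with $\xi\in\frac13\ZZ\times\frac14\ZZ$. Then $T\xi=-\xi$, and $|F(-\xi)|=|F(\xi)|$ because the mask is real. So \eqref{eq:cycle} holds with $\theta=1/6>2^{-3}$, and $\phi\notin C^3$.
\end{proof}

For $s=3$, two short directions are enough.

\begin{example}
Let $M=\diag(2,3)$, $u=(1,1)$ and $v=(1,2)$, and consider the Dubuc-Deslauriers family. Here $E=[-\frac1{12},\frac1{12}]\cup W_6$ with $W_6=\frac1{12}+\frac16\ZZ$. We show that the word $vu^L$ is synchronizing for all large $L$.

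Let $\xi_0,\xi_1,\dots$ satisfy $\xi_j\in R_u(\xi_{j-1})$, and let $x_j\in(-\frac12,\frac12]$ represent $u\cdot\xi_j$. Since $u,Mu$ is a basis of $\ZZ^2$, the numbers $x_j,x_{j-1}$ are coordinates of $\xi_j$. Modulo $1$, we have
\[
6x_{j+1}\equiv5x_j-x_{j-1}.
\]
Call $j\ge1$ inner if $|x_j|<1/12$, and outer otherwise. If $j$ is outer, then $x_j\in W_6$. Moreover, $j+1$ is outer if and only if $x_{j-1}\equiv5x_j+\frac12$. If two consecutive indices are inner, then so are all later ones. The recurrence then holds in $\RR$, and $\xi_j\to0$.

Suppose that no two consecutive indices are inner, and that some $j\ge2$ is inner. Then $j-1$ and $j+1$ are outer, so $5x_j\in W_6$ and $60x_j\in\{\pm1,\pm3\}$. The index $j+2$ is inner, because $x_j\notin W_6$. Hence also $60x_{j+2}\in\{\pm1,\pm3\}$ and $x_{j+1}\equiv5x_{j+2}+\frac12$. The recurrence gives $x_j\equiv19x_{j+2}+\frac12$, so $60x_j\equiv\pm11$ or $\pm27$ modulo $60$. This is a contradiction.

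Thus, if $\xi_j\not\to0$, all $j\ge2$ are outer. The sequence then stays in the finite set $\frac1{12}\ZZ^2/\ZZ^2$, so it consists of periodic points. It follows that $\xi_0\in\frac13\ZZ\times\{\pm\frac14\}$. For these points, $v\cdot\xi_0\in\{\pm\frac16,\frac12\}$, so $\xi_0\notin S_v$.

Therefore every such sequence that starts in the compact set $S_v$ tends to $0$. Let $\rho$ be safe for $u$ and $v$. If $S_{vu^L}\not\subset B_\rho$ for arbitrarily large $L$, a diagonal argument gives a sequence that starts in $S_v$ and avoids $B_\rho$, which is impossible.
\end{example}

\subsection{Stationary schemes}

For some anisotropic dilations, one direction suffices. The next condition resembles the dominant constant term condition for canonical number systems \cite{AP}.

\begin{proposition}\label{p:stationary}
Let $\sum_{i=0}^d\chi_iz^i$ be the characteristic polynomial of the dilation matrix $M$. Suppose that $\sum_{i\ge1}|\chi_i|<|\chi_0|$ and that $v,Mv,\dots,M^{d-1}v$ is a basis of $\ZZ^d$. Then the one-letter word $v$ is synchronizing for the plurality family. In particular, there are stationary interpolatory $C^r$-convergent schemes with $O(r)$ non-zero mask coefficients.
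\end{proposition}

\begin{proof}
The vector $v$ generates $\ZZ^d/M\ZZ^d$. Let $\xi\in S_{v^k}$, $k\ge d$, and let $x_j\in[-\frac1{2m},\frac1{2m}]$ represent $v\cdot T^{k-j}\xi$ for $1\le j\le k$. For $j>d$, the number $\sum_i\chi_ix_{j-i}$ is an integer. Its modulus is less than $1$, because $|\chi_0|=m$, so it vanishes. The characteristic roots of this recurrence are the reciprocals of the eigenvalues of $M$. Hence $x_{k-d+1},\dots,x_k\to0$ as $k\to\infty$, uniformly in $\xi$. These $d$ numbers are coordinates of $\xi$.
\end{proof}

The proposition applies to $\diag(s,s+1)$, $s\ge3$, with $v=(1,1)$. It applies to the sheared version $\left(\begin{smallmatrix}2&1\\0&s\end{smallmatrix}\right)$, $s\ge4$, of \eqref{eq:dilation}, with $v=(0,1)$. In any dimension, it applies to all companion matrices with $\sum_{i\ge1}|\chi_i|<|\chi_0|$.

\section{Conclusions}\label{sec:conclusion}

We have shown that univariate interpolatory rules, applied along periodically changing lattice directions, generate multivariate limits of any finite smoothness. Their size has the optimal order in every dimension, and for even determinants it is exactly minimal for the degree of exactness. No intermediate grids are needed when $\ZZ^d/M\ZZ^d$ is cyclic, in particular for the anisotropic dilations of \cite{CDRT2}.

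Several questions remain. The proof gives no explicit bound on the period or on the length of the directions, and short synchronizing words would matter in practice. We also do not know whether rules of size $O(r)$ are possible for $M=2I_d$, $d\ge2$, without intermediate grids, or for stationary schemes with the dilations \eqref{eq:dilation}. By Proposition~\ref{p:negative}, the latter masks could not lie on one line.

\end{document}
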